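# A short proof of convergence for particle filters with clipped weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clipping the largest importance weights is a simple way to mitigate weight degeneracy in a particle filter. Míguez and Koblents showed that, over a finite time horizon, the resulting estimates of integrals of bounded functions converge almost surely, provided that the likelihoods are positive and bounded and the fraction of clipped weights tends to zero. We give a shorter proof under the same assumptions. If the weights are never normalized, the error telescopes along one scalar sequence, whose increments are controlled by counting the clipped weights and applying Hoeffding's inequality. One division at the end recovers the filter. The argument covers every resampling period at once and also gives an explicit error bound for a finite number of particles. An example shows that the condition on the clipped fraction cannot be weakened for this class of models.**

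## I. Introduction

A particle filter (PF) tracks the posterior distribution of a hidden Markov process with $N$ weighted random samples. When the likelihood is sharp, a few samples can receive nearly all the weight, a phenomenon known as *weight degeneracy* [1]. The nonlinear importance sampling method of [2] counters it by *clipping*: the $N_c$ largest weights are replaced by the smallest among them. Míguez and Koblents [3] inserted this operation into the sequential importance resampling (SIR) filter and called the result ClipSIR. Their main theorem states that, for positive and bounded likelihoods and $N_c/N\to0$, the estimate of the integral of any bounded function at any fixed time converges almost surely (a.s.).

The proof outlined in [3] treats resampling at every step. It is an induction in time, over all bounded test functions, with four stages per step. Propagation and resampling each need the Marcinkiewicz–Zygmund inequality and the Borel–Cantelli lemma. Weighting needs an estimate for a difference of quotients. Clipping is delegated to Lemma 3 of [2].

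We know of no other published proof of this theorem, although the induction can be shortened with existing tools. For a single importance sampling stage, the clipping error is bounded in [4, Eq. (35)] by counting the modified weights. For unclipped filters, resampling and propagation are treated as one draw in [5], which uses Hoeffding's inequality, and in [6], which takes the likelihoods to be bounded away from zero. A proof assembled in this way still carries the error through the nonlinear Bayes update at every time step. The perturbation theory of [7] controls the propagation of general local errors, even uniformly in time, but under further conditions on the model.

We avoid this propagation by never normalizing the weights. Clipping commutes with rescaling, so the algorithm is unchanged. Clipping never increases a weight, so all weights stay in $(0,1]$ once the likelihoods are scaled to be at most 1. The whole run is then described by one scalar sequence, whose conditional mean moves by at most $N_c/N$ per step. No induction on convergence statements, quotient estimate, or earlier result on PFs or importance samplers is needed to prove the theorem.

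The ingredients are known. Without clipping, the scalar sequence is the martingale behind Del Moral's analysis of unnormalized particle measures [8, Sec. 7.4]. Giving resampled particles the average weight, so that steps with and without resampling are handled together, is a device found, e.g., in [9]. The counting bound is that of [4]. Our contribution is to observe that the martingale argument survives clipping, up to a small drift, and that this proves the whole theorem.

Section II fixes the model and the standard filter. Section III describes the clipped filter and contains the proof. Section IV gives an example on the sharpness of the results, and Section V concludes.

## II. Background

### A. Filtering in state space Markov models

Let $\{X_t;t\ge0\}$ be a Markov chain in $\mathbb R^{d_x}$ with initial distribution $\pi_0$ and transition kernels $K_t(dx_t,x_{t-1})$. All functions are Borel measurable, and we write

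$$(f,\mu)=\int f\,d\mu,\qquad (K_tf)(x)=\int f(x')K_t(dx',x).$$

The observations are conditionally independent given the states, and $Y_t$ has conditional density $g_t(y_t|x_t)$. We fix their values $y_1,\dots,y_T$ and abbreviate $g_t(x)=g_t(y_t|x)$. These likelihoods are assumed positive and bounded.

By Bayes' theorem, the posterior distribution $\pi_t$ of $X_t$ given $y_1,\dots,y_t$ satisfies

$$(f,\pi_t)=\frac{(f,\rho_t)}{(1,\rho_t)},\qquad\text{where}\quad (f,\rho_t)=E\Big[f(X_t)\prod_{s=1}^t g_s(X_s)\Big].\tag{1}$$

The expectation is under the prior law of the chain, and $\rho_0=\pi_0$. The denominator is positive because the likelihoods are.

### B. Particle filtering

The SIR filter with $N$ particles and integer resampling period $R\ge1$ runs as follows.

**Initialization.** Sample $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$ and set $w_0^{(i)}=1/N$.

**Recursive update.** At each time $t\ge1$:

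1) Move the particles independently, drawing $\bar x_t^{(i)}$ from $K_t(\cdot,x_{t-1}^{(i)})$.

2) Set $\hat w_t^{(i)}=w_{t-1}^{(i)}g_t(\bar x_t^{(i)})$ and $\bar w_t^{(i)}=\hat w_t^{(i)}/\sum_j\hat w_t^{(j)}$.

3) If $R$ divides $t$, resample: independently for each $i$, choose an index $j$ with probability $\bar w_t^{(j)}$, and set $x_t^{(i)}=\bar x_t^{(j)}$ and $w_t^{(i)}=1/N$. Otherwise keep $x_t^{(i)}=\bar x_t^{(i)}$ and $w_t^{(i)}=\bar w_t^{(i)}$.

The resulting estimate of $(f,\pi_t)$ is $(f,\pi_t^N)=\sum_i w_t^{(i)}f(x_t^{(i)})$.

## III. Particle filter with clipped weights

### A. The ClipSIR algorithm

Choose an integer $N_c=N_c(N)$ with $1\le N_c<N$. For $a\in(0,\infty)^N$, let $c(a)$ be the $N_c$-th largest entry of $a$, with ties counted by multiplicity, and define the vector $\psi(a)$ by

$$\psi(a)^{(i)}=\min\{a^{(i)},c(a)\}.$$

The ClipSIR algorithm of [3] is obtained by replacing step 2) with the following.

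2) Set $\hat w_t^{(i)}=w_{t-1}^{(i)}g_t(\bar x_t^{(i)})$, $\ \breve w_t=\psi(\hat w_t)$ and $\bar w_t^{(i)}=\breve w_t^{(i)}/\sum_j\breve w_t^{(j)}$.

From now on, $\pi_t^N$ refers to this algorithm. Two properties of $\psi$ are immediate from its definition.

- **(P1)** $\psi(\lambda a)=\lambda\psi(a)$ for every $\lambda>0$.
- **(P2)** $0<\psi(a)^{(i)}\le a^{(i)}$ for every $i$, and fewer than $N_c$ entries are changed.

### B. Asymptotic convergence

We use Hoeffding's inequality [10]: if $S$ is the average of $N$ independent random variables with values in $[0,1]$, not necessarily identically distributed, then

$$P\{|S-E[S]|>\varepsilon\}\le2e^{-2N\varepsilon^2}\quad\text{for all }\varepsilon>0.\tag{2}$$

The filters for different $N$ may be defined on a common probability space in any way. The case $R=1$ of the next statement is Theorem 1 of [3]. The further hypothesis listed there, that $g_t$ has a positive integral under the predictive distribution, follows from $g_t>0$.

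**Theorem 1:** *Fix $T<\infty$, the observations $y_1,\dots,y_T$ and a period $R\ge1$. Suppose that $g_1,\dots,g_T$ are positive and bounded and that $N_c/N\to0$. Then, for every bounded $f:\mathbb R^{d_x}\to\mathbb R$ and every $t=0,\dots,T$,*

$$\lim_{N\to\infty}(f,\pi_t^N)=(f,\pi_t)\quad\text{a.s.}$$

*Proof:* Fix $t$. After an affine change of $f$ we may assume $0\le f\le1$. Multiplying $g_s$ by a positive constant affects neither $\pi_t$ nor, by (P1), the algorithm, so we may also assume $g_s\le1$.

*Step 1: omit the normalization.* Give the particles the masses $m_0^{(i)}=1$ and, for $s\ge1$,

$$\hat m_s^{(i)}=m_{s-1}^{(i)}g_s(\bar x_s^{(i)}),\qquad \breve m_s=\psi(\hat m_s),\qquad m_s^{(i)}=\begin{cases}\frac1N\sum_j\breve m_s^{(j)}&\text{if $R$ divides $s$,}\\[2pt] \breve m_s^{(i)}&\text{otherwise.}\end{cases}$$

By (P2), all masses lie in $(0,1]$. By (P1), the vectors $\hat m_s,\breve m_s,m_s$ are proportional to $\hat w_s,\bar w_s,w_s$, respectively. Hence

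$$(f,\pi_t^N)=\frac{(f,\rho_t^N)}{(1,\rho_t^N)},\qquad\text{where}\quad(f,\rho_t^N)=\frac1N\sum_i m_t^{(i)}f(x_t^{(i)}).\tag{3}$$

*Step 2: join $(f,\rho_t)$ to $(f,\rho_t^N)$.* Put $h_t=f$ and $h_{s-1}=K_s(g_sh_s)$ for $s=t,\dots,1$. These functions are deterministic with values in $[0,1]$, and $(h_0,\pi_0)=(f,\rho_t)$ by the Markov property. Define

$$S_0=(f,\rho_t),\qquad S_s=\frac1N\sum_i\hat m_s^{(i)}h_s(\bar x_s^{(i)})\quad(1\le s\le t),\qquad S_{t+1}=(f,\rho_t^N).$$

Let $\mathcal F_0$ be the trivial $\sigma$-algebra. For $s\ge1$, let $\mathcal F_s$ be generated by all draws made before step 3) of time $s$.

Take $0\le s\le t$. Given $\mathcal F_s$, the masses $m_s^{(i)}$ are known, and the particles $x_s^{(i)}$ are drawn (or kept) and then moved independently of each other. Thus $S_{s+1}$ is an average of $N$ conditionally independent variables in $[0,1]$. Integrating out the move, which is absent if $s=t$, gives

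$$E[S_{s+1}|\mathcal F_s]=\frac1N\sum_i m_s^{(i)}E\big[h_s(x_s^{(i)})\big|\mathcal F_s\big].$$

For $s=0$ this equals $(h_0,\pi_0)=S_0$. For $s\ge1$ it equals

$$\frac1N\sum_j\breve m_s^{(j)}h_s(\bar x_s^{(j)}).$$

This is immediate without resampling, and with resampling it follows from $m_s^{(i)}\bar w_s^{(j)}=\breve m_s^{(j)}/N$. The last average is $S_s$ with its masses clipped. By (P2), fewer than $N_c$ of its terms have been lowered, each by at most 1. Therefore

$$S_s-\frac{N_c}N\le E[S_{s+1}|\mathcal F_s]\le S_s.\tag{4}$$

*Step 3: add the increments.* Apply (2) to $S_{s+1}$, conditionally on $\mathcal F_s$. A union bound over $s=0,\dots,t$, together with (4) and $E[S_1]=S_0$, yields

$$P\Big\{\big|(f,\rho_t^N)-(f,\rho_t)\big|>(t+1)\varepsilon+\frac{tN_c}N\Big\}\le2(t+1)e^{-2N\varepsilon^2}.\tag{5}$$

For $\varepsilon=\sqrt{(\log N)/N}$ the right-hand side is $2(t+1)/N^2$, which is summable. By the Borel–Cantelli lemma, $(f,\rho_t^N)\to(f,\rho_t)$ a.s. The same holds with $f=1$, and $(1,\rho_t)>0$. Hence the quotient (3) converges a.s. to the quotient (1). ∎

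The inequality (5) was obtained without using $N_c/N\to0$, so it also gives a bound for finite $N$.

**Corollary 1:** *Let $g_1,\dots,g_t$ be positive and bounded, and put $Z_t=(1,\rho_t)/\prod_{s=1}^t\|g_s\|_\infty$. For any $R\ge1$, $1\le N_c<N$, $\varepsilon>0$ and $f$ with values in $[0,1]$,*

$$\big|(f,\pi_t^N)-(f,\pi_t)\big|\le\frac1{Z_t}\Big((t+1)\varepsilon+\frac{tN_c}N\Big)\tag{6}$$

*with probability at least $1-4(t+1)e^{-2N\varepsilon^2}$.*

*Proof:* Rescale so that $\|g_s\|_\infty=1$, and hence $Z_t=(1,\rho_t)$. Write $p=(f,\pi_t^N)\in[0,1]$ and $\Delta=\rho_t^N-\rho_t$. Since $(f-p,\rho_t^N)=0$,

$$Z_t\big(p-(f,\pi_t)\big)=(f-p,\Delta)=(1-p)\,(f,\Delta)-p\,(1-f,\Delta).$$

Now apply (5) to $f$ and to $1-f$. ∎

*Remark 1:* For Theorem 1, even (2) can be avoided. Expanding the fourth power gives $E[(S-E[S])^4]\le3/N^2$. By Markov's inequality, (5) then holds with right-hand side $3(t+1)/(N^2\varepsilon^4)$, and the choice $\varepsilon=N^{-1/8}$ completes the proof.

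*Remark 2:* The proof uses only that the decision to resample at time $s$ is $\mathcal F_s$-measurable, and not that it is periodic. Both results therefore hold for adaptive rules, such as a threshold on the effective sample size. One simply averages the masses whenever the filter resamples.

## IV. Example

We show that the condition $N_c/N\to0$ is necessary for convergence in all the models covered by Theorem 1. Suppose that $N_c/N\to\kappa>0$ along a subsequence, and take all limits along it. Choose $0<\alpha<\kappa$ and $0<\eta<1$, and put $A=[0,\alpha]$.

Let $X_1$ be uniform on $[0,1]$ and independent of $X_0$. Let $Y_1$ be uniform on $[0,1]$ if $X_1\in A$, and uniform on $[0,1/\eta]$ otherwise. For the observation $y_1=1/2$, the likelihood equals 1 on $A$ and $\eta$ elsewhere, so

$$Z_1=\alpha+\eta(1-\alpha)<1,\qquad \pi_1(A)=\alpha/Z_1.$$

By (2) and the Borel–Cantelli lemma, the fraction of the particles $\bar x_1^{(i)}$ lying in $A$ tends to $\alpha$ a.s. Eventually fewer than $N_c$ of them lie in $A$, and clipping then makes all the weights equal. It follows that $\pi_1^N(A)\to\alpha$ a.s., using (2) once more if there is resampling at time 1. The filter ignores the observation, and its limiting error is

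$$\frac{\alpha(1-Z_1)}{Z_1}>0.$$

In this model the clipping term in (6) tends to $\kappa/Z_1$. The ratio of the limiting error to this value is $(1-Z_1)\alpha/\kappa$, which is arbitrarily close to 1 when $\kappa$ and $\eta$ are small and $\alpha/\kappa$ is near 1. For $t=1$, therefore, the clipping term cannot be multiplied by any universal constant smaller than 1.

## V. Conclusions

For positive bounded likelihoods and $N_c/N\to0$, the a.s. convergence of ClipSIR on bounded test functions reduces to the inequality (4): without normalization, sampling is unbiased and clipping costs at most $N_c/N$ per step. The same argument covers periodic and adaptive resampling and gives the explicit bound (6). Like the theorem of [3], these are finite-horizon results. The factor $1/Z_t$ may grow exponentially with $t$, and we make no claim of uniformity in time.
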